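# Predictability, criticality and scaling dimensions in long-range spin chains

Claude

*Autonomous unpublished manuscript*

We study the predictive information $I_{\rm pred}(N)$ of classical spin chains with couplings proportional to $r^{-1-\alpha}$, $0<\alpha<1$. For bounded $n$-component spins with any single-site distribution, in any limit of periodic states without long-range order, we prove that $I_{\rm pred}(N)\le (n\alpha^2/8)\ln N+O(1)$. This coefficient is attained if and only if the infrared bound is saturated on logarithmic average. For the critical Ising chain we find three behaviors. If $\alpha<1/2$, then $I_{\rm pred}(N)=(\alpha^2/8)\ln N+O(1)$. If $\alpha=1/2$, the same formula holds with error $o(\ln N)$. If $\alpha>1/2$, the growth is still logarithmic but at a strictly smaller rate, which we do not determine. Above the critical temperature the same results hold with $N$ cut off at $\chi^{1/\alpha}$, where $\chi$ is the susceptibility. Thus the scaling dimension $\Delta$ of the Ising order parameter gives the coefficient through the Gaussian formula $(1-2\Delta)^2/8$ exactly when $\alpha\le 1/2$.

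## 1 Introduction

Bialek, Nemenman and Tishby (2001), hereafter BNT, measured the complexity of a stationary sequence by the information $I_{\rm pred}(N)$ that $N$ consecutive symbols carry about the whole future. When the data come from a regular model with unknown parameters, each parameter contributes $\frac12\ln N$. BNT also named a second source of divergence: an Ising chain with long-range interactions, at its ordering transition. They proposed that at critical points the coefficient should be connected to the scaling dimension of the order parameter, and left the connection open (their Sections 4.3 and 6). This paper works it out for that chain.

The obstacle is that entropy depends on the full microscopic distribution, while the term of interest is a correction of relative size $(\ln N)/N$. A limit theorem for block spins does not by itself control such a term.

Earlier calculations rely on solvability, numerics or expansions. For a Gaussian process with spectrum $|2\sin(p/2)|^{-\alpha}$, Toeplitz asymptotics give $I_{\rm pred}=(\alpha^2/8)\ln N+O(1)$ (Widom 1973); see also Ghasemi Nezhadhaghighi and Rajabpour (2013) on harmonic chains. Logarithms have been computed in mean-field models (Wilms et al. 2012, Cohen et al. 2015) and in a nonstationary Markov process (Tchernookov and Nemenman 2013). For the critical quantum Ising chain the coefficient has been obtained numerically (Stéphan 2014) and organized in a conditional expansion (Rajabpour 2026). Chen and Grover (2026) study conditional mutual information in the long-range chain, in part by a high-temperature expansion. The general rigorous tool is the bound of mutual information by interaction energy (Wolf et al. 2008). It gives neither a lower bound nor the right coefficient.

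Our first result concerns couplings $r^{-1-\alpha}$ with $0<\alpha<1$, and arbitrary bounded spins. In limits of periodic states without long-range order, *the Gaussian coefficient $\alpha^2/8$ per component is an upper limit, and the two-point function decides whether it is reached.*

Our second result concerns the critical Ising chain, whose order parameter has scaling dimension $\Delta=(1-\alpha)/2$. Its predictive information diverges logarithmically for every $0<\alpha<1$. *The coefficient equals $(1-2\Delta)^2/8$ for $\alpha\le1/2$, and the growth is strictly slower than this for $\alpha>1/2$.*

The method uses Kac's (1959) representation of interactions by exponential modes, the iterated Schwarz inequality of reflection positivity (Fröhlich et al. 1978), and Stam's (1959) inequality. For the Ising chain we also need forms of the expected dichotomy between Gaussian and non-Gaussian behavior at $\alpha=1/2$ (Fisher et al. 1972). Rigorous results on the Gaussian side include Aizenman and Fernández (1988), Chen and Sakai (2015) and Panis (2023). We prove the forms we need in Lemmas 4 and 5, and claim no priority for them.

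## 2 A simple observation

Consider two real variables with joint law proportional to $e^{XY}\nu(dX)\nu(dY)$. If $\nu$ is Gaussian with variance $k<1$, their mutual information is $-\frac12\ln(1-k^2)$.

For general $\nu$, observe $\zeta=X+Y+\eta$, where $\eta$ is standard Gaussian noise. Conditioning on $\zeta$ multiplies the weight by $e^{-(\zeta-X-Y)^2/2}$, and this cancels the interaction. Given $\zeta$, the variables $X$ and $Y$ are independent and identically distributed, so
$$\mathbb E\,{\rm Var}(X+Y\mid\zeta)=\mathbb E(X-Y)^2 .$$
The error of the best nonlinear estimator is therefore a two-point function. So is the Fisher information of $\zeta$, and Fisher information bounds entropy from below.

We shall see that the two halves of a long-range chain resemble a family of such pairs, whose number grows as $\ln N$.

## 3 Fundamentals

### 3.1 The chain and the results

Fix $0<\alpha<1$ and $\beta>0$, and put
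$$J_r=\beta r^{-1-\alpha},\qquad \Delta=\frac{1-\alpha}2,\qquad s=\sin\frac{\pi\alpha}2 .$$
Spins $\sigma_i\in\mathbb R^n$ have a compactly supported a priori probability law $\rho$, and the Boltzmann weight is $\exp\sum_{i<j}J_{j-i}\,\sigma_i\cdot\sigma_j$.

An *unordered state* is a weak limit $\mu$ of Gibbs measures on rings of even length, with periodized couplings, such that $G(r)=\mathbb E\,\sigma_0\sigma_r^{\mathsf T}\to0$. Such a state is invariant under translations and reflections, and has mean zero.

Let $S(N)$ be minus the relative entropy of $(\sigma_1,\dots,\sigma_N)$ with respect to $\rho^{\otimes N}$, and let $\mathcal S_0=\lim S(N)/N$. In nats,
$$I_{\rm pred}(N)=S(N)-N\mathcal S_0=I\big(\sigma_1,\dots,\sigma_N\,;\,(\sigma_i)_{i\le0}\big).$$

We use two standard facts. By the variational principle (Georgii 1988, Chapter 15), the pressure is
$$\mathcal P=\mathcal S_0+\sum_{r\ge1}J_r\,{\rm tr}\,G(r).\tag{1}$$
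By the infrared bound (Fröhlich et al. 1978), $G(r)=\int_{-\pi}^{\pi}e^{ipr}\hat G(p)\,dp/2\pi$, where as matrices
$$0\le\hat G(p)\le\frac1{\varepsilon(p)},\qquad \varepsilon(p)=2\sum_{r\ge1}J_r(1-\cos pr).\tag{2}$$
Here $\varepsilon(p)=c_1|p|^\alpha(1+O(|p|))$ with $c_1=\beta\pi/(s\,\Gamma(1+\alpha))$. We measure the slack in (2) by the *deficit*
$$D=D(N)=\int_{1/N}^1{\rm tr}\big[1-\varepsilon(p)\hat G(p)\big]\frac{dp}p\ \in\ [0,\,n\ln N].$$

Throughout, $c,C>0$ and implied constants depend only on $\alpha$ and $n$.

**Theorem 1.** *For every $\beta$, every $\rho$, every unordered state and every $N\ge2$,*
$$\frac{n\alpha^2}8\ln N-CD(N)-C\ \le\ I_{\rm pred}(N)\ \le\ \frac{n\alpha^2}8\ln N-c\,\frac{D(N)^2}{\ln N}+C .$$
*In particular, $I_{\rm pred}(N)/\ln N\to n\alpha^2/8$ if and only if $D(N)=o(\ln N)$.*

For Ising spins, with $\rho$ uniform on $\{\pm1\}$, there is a critical point $0<\beta_c<\infty$ (Dyson 1969). For $\beta\le\beta_c$ the Gibbs state is unique and unordered (Aizenman et al. 2015). The susceptibility $\chi=\sum_{r\in\mathbb Z}G(r)$ is finite for $\beta<\beta_c$ and increases to $\chi(\beta_c)=\infty$ (Aizenman 1982, Aizenman et al. 1987). Put $\xi=\chi^{1/\alpha}$.

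**Theorem 2.** *For the Ising chain let $R=\min(N,\xi)$. Uniformly in $N\ge1$ and $\beta_c/2\le\beta\le\beta_c$:*

*(a) if $0<\alpha<1/2$, then $I_{\rm pred}(N)=\frac{\alpha^2}8\ln R+O(1)$;*

*(b) if $\alpha=1/2$, then $I_{\rm pred}(N)=\big(\frac1{32}+o(1)\big)\ln R$ as $R\to\infty$;*

*(c) if $1/2<\alpha<1$, then $c\ln R-C\le I_{\rm pred}(N)\le\big(\frac{\alpha^2}8-c\big)\ln R+C$.*

### 3.2 The modes that cross a cut

For $u>0$ define
$$t=e^{-u},\qquad x=\frac{1-t}{1+t},\qquad v=c_0\,t^{1-\Delta}(1+x),\qquad \omega=\Big(\frac{{\rm artanh}\,t}{t}\Big)^{\alpha},$$
where $c_0^2=\beta2^{\alpha-1}/\Gamma(1+\alpha)$. Then $1-2t\le x\le e^{-2t}$, $\omega\ge1$, and $\int_0^\infty(\omega-1)\,du<\infty$. A change of variables in $\Gamma(1+\alpha)r^{-1-\alpha}=\int_0^1x^{r-1}(-\ln x)^\alpha dx$ gives
$$J_r=\int_0^\infty v^2x^{r-1}\omega\,du .\tag{3}$$

The magnetizations at scale $e^u$ on the two sides of the cut are
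$$X(u)=v\sum_{i\ge1}x^{i-1}\sigma_i,\qquad Y(u)=v\sum_{i\ge1}x^{i-1}\sigma_{1-i},\qquad Z_\pm=\frac{X\pm Y}{\sqrt2}.$$
Let $X_m,Y_m$ be these sums restricted to $i\le m$. Let $\tilde X_m,\tilde Y_m$ be the restricted sums with $x^{m-i}$ in place of $x^{i-1}$. Write $[f,f']=\int_0^\infty f\cdot f'\,\omega\,du$. By (3), the interaction between the $m$ spins on either side of the cut is $[X_m,Y_m]$.

Reflection symmetry makes $Z_+$ and $Z_-$ uncorrelated. To find their covariances, put $k=\tan(p/2)=e^{-w}$ and use
$$\sum_{j\ge1}x^{j-1}e^{ip(j-1/2)}=\frac1{(1+x)\cos(p/2)}\;\frac{t+ik}{t^2+k^2}.$$
This gives
$$\Sigma_\pm(u,u'):=\mathbb E\,Z_\pm(u)Z_\pm(u')^{\mathsf T}=\int_{\mathbb R}e_\pm(u-w)\,e_\pm(u'-w)\,a(w)\,dw,\tag{4}$$
where
$$e_+(y)=\frac{\sqrt{2s}}\pi\,\frac{e^{\Delta y}}{1+e^{2y}},\qquad e_-(y)=e^ye_+(y),\qquad a(w)=c_1(2k)^\alpha\hat G(p).$$

Put $T=\ln N$. By (2), $0\le a(w)\le C\max(1,e^{-\alpha w})$, and $a=(1+O(e^{-w}))\,\varepsilon\hat G$ for $w\ge0$. Writing $\|\cdot\|_1$ for the trace norm, we obtain
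$$\int_0^T\|1-a\|_1\,dw=D+O(1),\qquad A:=\int_0^T{\rm tr}\,a\,dw=nT-D+O(1).\tag{5}$$

In the norm $\|\cdot\|_2$ of $L^2(\mu)$ we also have
$$\|X(u)\|_2\le C,\qquad\|X(u)-X_N(u)\|_2\le Ce^{-2Nt},\qquad\|X_N(u)\|_2\le C(Nt)^{1-\Delta}.\tag{6}$$
The first bound follows from (4). The second holds because $X-X_N$ is $x^N$ times a translate of $X$. For the third, split the spectral integral at $|p|=1/N$ and use (2) to get
$$\mathbb E\Big|\sum_{i=1}^Nb_i\sigma_i\Big|^2\le C\beta^{-1}N^{1+\alpha}\qquad\text{whenever }|b_i|\le1.\tag{7}$$

### 3.3 A reference operator

Let $\mathcal H=L^2([0,T];\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\Pi$ be the projection onto $\mathcal H$ from $L^2(\mathbb R;\mathbb R^n)$. Restricted to $[0,T]$, the modes $X$ and $Y$ are bounded continuous $\mathcal H$-valued functions of the spins, and $\Sigma_\pm$ are operators on $\mathcal H$.

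Let $\mathsf K$ be convolution with $s/(2\pi\cosh(u/2))$. Its symbol is $\hat K(\nu)=s/\cosh\pi\nu$. The operator $K=\Pi\mathsf K\Pi$ on $\mathcal H$ is trace class, and $0\le K\le s<1$. For $0\le\tau\le1$ put
$$\phi(\tau)=-\frac12\int\ln(1-\tau^2\hat K^2)\frac{d\nu}{2\pi}=\frac{\arcsin^2(\tau s)}{2\pi^2}.$$
To check the equality, set $\tau s=\sin\theta$, differentiate in $\theta$ and substitute $y=\tanh\pi\nu$. The derivative is $\theta/\pi^2$. In particular,
$$\phi(1)=\frac{\alpha^2}8,\qquad b:=\phi'(1)=\int\frac{\hat K^2}{1-\hat K^2}\frac{d\nu}{2\pi}.$$

**Lemma 1.**

*(i) Uniformly in $\tau$, $\ -\frac12\ln\det(1-\tau^2K^2)=n\phi(\tau)T+O(1)$.*

*(ii) $\|\Sigma_\pm-K(1\mp K)^{-1}\|_1\le C(1+D)$.*

*(iii) If $\mathsf M$ is a Fourier multiplier with bounded scalar symbol $\hat M$, then*
$${\rm tr}(\Pi\mathsf M\Pi\,\Sigma_\pm)=A\int\frac{\hat M\hat K}{1\mp\hat K}\frac{d\nu}{2\pi}+O(\|\hat M\|_\infty).$$

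*Proof.* The formula $\int_0^\infty r^{z-1}(1+r^2)^{-1}dr=\pi/(2\sin(\pi z/2))$ gives $|\hat e_\pm|^2=s/(\cosh\pi\nu\mp s)$. So, writing $e_w=e_\pm(\cdot-w)$,
$$\int e_w\otimes e_w\,dw=\mathsf K(1\mp\mathsf K)^{-1}.\tag{8}$$
Since $e_\pm(y)\le C\min(e^{\Delta y},e^{-(1+\alpha)y/2})$,
$$\int_{w\notin[0,T]}\Big(\|\Pi e_w\|+\|a(w)\|_1\|\Pi e_w\|^2\Big)dw+\int_0^T\|(1-\Pi)e_w\|\,dw\le C.\tag{9}$$

The trace in (iii) is $\int{\rm tr}\,a(w)\,\langle\Pi e_w,\mathsf M\Pi e_w\rangle\,dw$. By (9) we may discard $w\notin[0,T]$ and then drop $\Pi$. This proves (iii).

By (8) and (9), the commutator of $\Pi$ with $\mathsf K(1+\mathsf K)^{-1}$ has trace norm at most $2n\int\|\Pi e_w\|\,\|(1-\Pi)e_w\|\,dw\le C$. Multiplying on both sides by $1+\mathsf K$ gives $\|\Pi\mathsf K-\mathsf K\Pi\|_1\le C$. Hence
$$\|\Pi\mathsf K^j\Pi-K^j\|_1\le Cjs^{j-1}.$$
Summing power series proves (i). It also shows that $K(1\mp K)^{-1}$ is within $C$ of $\int\Pi e_w\otimes\Pi e_w\,dw$ in trace norm. Comparing with (4) and using (5) and (9) proves (ii). ∎

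Two cases of (iii) will be used often:
$$\begin{aligned}\mathbb E\langle X,Y\rangle&=\tfrac12{\rm tr}(\Sigma_+-\Sigma_-)=bA+O(1),\\ \mathbb E\langle X,KX\rangle&=\tfrac12{\rm tr}\,K(\Sigma_++\Sigma_-)=bA+O(1).\end{aligned}\tag{10}$$

## 4 Predictability and the infrared bound

### 4.1 A bound from above

We place Gaussian fields at the two ends of a finite chain. Let $g,g'$ be independent centered Gaussian vectors in $\mathcal H$ with covariance $\tau K$. For $m\ge0$ define
$$\mathcal Z_m=\mathbb E_{g,g'}\int\exp\Big\{\sum_{1\le i<j\le m}J_{j-i}\,\sigma_i\cdot\sigma_j+\langle g,X_m\rangle+\langle g',\tilde X_m\rangle+\langle g,\omega^{-1}x^mg'\rangle\Big\}\prod_{i=1}^m\rho(d\sigma_i).$$
The last term in the exponent is at most $\frac12(\|g\|^2+\|g'\|^2)$, and $\tau K\le s<1$. For fixed $N$, the norms $\|X_m\|$ and $\|\tilde X_m\|$ are bounded uniformly in $m$. Thus $\mathcal Z_m$ is finite and $\limsup_m m^{-1}\ln\mathcal Z_m\le\mathcal P$.

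Now cut a chain of $m+m'$ spins after site $m$. By (3), the exponent is a sum of three terms. The first depends on $(g,\sigma_1,\dots,\sigma_m)$. The second is its mirror image, built from $g'$ and the other $m'$ spins. The third is $[\Phi,\Phi']$, where $\Phi=\omega^{-1}x^mg+\tilde X_m$, with $g$ extended by zero, and $\Phi'$ is the mirror image of $\Phi$.

The kernel $e^{[\Phi,\Phi']}$ is positive semidefinite, so the matrix $(\mathcal Z_{m+m'})$ is too. In particular $\mathcal Z_m^2\le\mathcal Z_0\mathcal Z_{2m}$. Iterating gives $\mathcal Z_N/\mathcal Z_0\le(\mathcal Z_{2^jN}/\mathcal Z_0)^{2^{-j}}$, and hence $\mathcal Z_N\le\mathcal Z_0e^{N\mathcal P}$.

Gaussian integration gives $\mathcal Z_0=\det\big(1-(\tau\omega^{-1/2}K\omega^{-1/2})^2\big)^{-1/2}$. Since $\omega\ge1$, this is at most $\det(1-\tau^2K^2)^{-1/2}$. By Lemma 1(i),
$$\ln\mathcal Z_N\le N\mathcal P+n\phi(\tau)T+C.\tag{11}$$

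To bound $\mathcal Z_N$ from below, fix the spins, shift $g$ by $\tau KX_N$ and $g'$ by $\tau K\tilde X_N$, and apply Jensen's inequality. The logarithm of the Gaussian average of the three boundary factors is then at least
$$\tfrac\tau2\langle X_N,KX_N\rangle+\tfrac\tau2\langle\tilde X_N,K\tilde X_N\rangle+\tau^2\langle KX_N,\omega^{-1}x^NK\tilde X_N\rangle .$$
The kernel of $\mathsf K$ is integrable and $\int_0^Te^{-2Nt}du\le C$. So by (6) and (10), the $\mu$-expectation of this expression is $\tau bA+O(1)$. The Gibbs variational inequality, with the marginal of $\mu$ as trial law, gives
$$\ln\mathcal Z_N\ge S(N)+\sum_{r\ge1}(N-r)_+J_r\,{\rm tr}\,G(r)+\tau bA-C.\tag{12}$$

By (3), (6) and (10),
$$\sum_{r\ge1}\min(r,N)J_r\,{\rm tr}\,G(r)=\mathbb E[X_N,Y]=bA+O(1).$$
When we combine (1), (11) and (12), the extensive terms cancel:
$$I_{\rm pred}(N)\le n\phi(\tau)T+(1-\tau)bA+C .$$
Insert $A=nT-D+O(1)$ and $\phi(\tau)\le\phi(1)-b(1-\tau)+C(1-\tau)^2$ to get
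$$I_{\rm pred}(N)\le\frac{n\alpha^2}8T-b(1-\tau)D+C(1-\tau)^2T+C .$$
Choosing $1-\tau$ to be a small multiple of $D/T$ proves the upper bound of Theorem 1.

### 4.2 A bound from below

We now apply the observation of Section 2. Let $Q$ be the projection onto finitely many members of an orthonormal eigenbasis of $K$.

On a ring of $2M$ sites, the interaction between the two halves is
$$\int_0^\infty\frac{X_M\cdot Y_M+\tilde X_M\cdot\tilde Y_M}{1-x^{2M}}\,\omega\,du .$$
This is a positive semidefinite pairing between the halves, and it remains so after we subtract $\langle QX_M,QY_M\rangle$. Expanding the exponential and passing to the limit, we find for every continuous real $F$ that
$$\mathbb E\big[F(QX)F(QY)\,e^{-\langle QX,QY\rangle}\big]\ge0.\tag{13}$$

Put $\zeta=Q(X+Y)+\eta$, where $\eta$ is an independent standard Gaussian vector in the range of $Q$. Given $\zeta=z$, the vectors $QX$ and $QY$ have a common mean $m_z$, by reflection symmetry. Apply (13) to
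$$F(y)=\langle f,y-m_z\rangle\exp\big(\langle z,y\rangle-\tfrac12\|y\|^2\big).$$
It shows that the conditional covariance of $\langle f,QX\rangle$ and $\langle f,QY\rangle$ is nonnegative for every $f$. Therefore
$$\mathbb E\,{\rm Cov}\big(Q(X+Y)\mid\zeta\big)\ \ge\ \mathbb E\,{\rm Cov}\big(Q(X-Y)\mid\zeta\big)=2Q\Sigma_-Q .$$

Let $\psi=\mathbb E[\eta\mid\zeta]$. This is minus the gradient of the log density of $\zeta$. The Fisher information matrix is $\mathcal F={\rm Cov}\,\psi=1-\mathbb E\,{\rm Cov}(Q(X+Y)\mid\zeta)$. Let $B$ be the restriction of $(1-K)(1+K)^{-1}$ to the range of $Q$. Then $c\le B\le1$, and Lemma 1(ii) gives
$$\mathcal F\le B+\mathcal R_1,\qquad{\rm Cov}\,\zeta=B^{-1}+\mathcal R_2,\qquad\|\mathcal R_i\|_1\le C(1+D).\tag{14}$$

Write $h$ for differential entropy. Stam's inequality, after a linear change of variables, states that $h(\zeta)\ge h(\eta)-\frac12\ln\det\mathcal F$ (Stam 1959, Dembo et al. 1991). By (14) and the concavity of $\ln\det$,
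$$h(\zeta)-h(\eta)\ge-\tfrac12\ln\det B-C(1+D).\tag{15}$$

Next we bound $h(\zeta\mid\sigma^+)$, where $\sigma^+=(\sigma_1,\dots,\sigma_N)$. Put $U=Y-KX$ and $W=X-X_N$. Subtracting the $\sigma^+$-measurable vector $Q(1+K)X_N$ from $\zeta$ leaves $\eta+Q(U+(1+K)W)$. Its entropy is at most its cross entropy with the centered Gaussian of covariance $1+K$ on the range of $Q$. Thus
$$\begin{aligned}2\big[h(\zeta\mid\sigma^+)-h(\eta)\big]\le{}&\ln\det(1+QK)+{\rm tr}\,Q(1+K)^{-1}({\rm Cov}\,U-K)\\&+2\,\mathbb E\langle QU,W\rangle+\mathbb E\langle W,Q(1+K)W\rangle .\end{aligned}\tag{16}$$
We have
$${\rm Cov}\,U=\tfrac12(1-K)\Sigma_+(1-K)+\tfrac12(1+K)\Sigma_-(1+K),$$
so $\|{\rm Cov}\,U-K\|_1\le C(1+D)$ by Lemma 1(ii). Also $\|U(u)\|_2\le C$ and $\|W(u)\|_2\le Ce^{-2Nt}$ by (6). Hence the second line of (16) has a limit $O(1)$ as $Q\uparrow1$.

The same bound holds for $\sigma^-=(\sigma_{1-N},\dots,\sigma_0)$. By the chain rule and $h(\zeta\mid\sigma^+,\sigma^-)\ge h(\eta)$,
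$$I_{\rm pred}(N)\ge I(\sigma^+;\sigma^-)-I(\sigma^+;\sigma^-\mid\zeta)\ge h(\zeta)+h(\eta)-h(\zeta\mid\sigma^+)-h(\zeta\mid\sigma^-).$$
Insert (15) and (16), and let $Q\uparrow1$:
$$I_{\rm pred}(N)\ge-\tfrac12\ln\det\frac{1-K}{1+K}-\ln\det(1+K)-C(1+D).$$
The two determinants combine to $-\frac12\ln\det(1-K^2)$. Lemma 1(i) completes the proof of Theorem 1. ∎

### 4.3 The cost of non-Gaussian fluctuations

The same construction shows that non-Gaussian fluctuations force a deficit. We write $\kappa_j$ for cumulants.

**Lemma 2.** *Let $f_1,\dots,f_\ell$ be orthonormal in $\mathcal H$, and let $W_j=\langle f_j,X+Y\rangle$. Then*
$$\sum_j\frac{\kappa_4(W_j)^2}{1+\mathbb EW_j^6}\le C(1+D).$$

*Proof.* We use integration by parts, $\mathbb E[\psi F(\zeta)]=\mathbb E\nabla F(\zeta)$, as in Stein's method. Together with (14) it gives
$$\mathbb E\|\psi-B\zeta\|^2={\rm tr}\,\mathcal F-2\,{\rm tr}\,B+{\rm tr}(B^2\,{\rm Cov}\,\zeta)\le C(1+D).$$
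So $\delta=\zeta-B^{-1}\psi$ satisfies $\mathbb E\|\delta\|^2\le C(1+D)$.

Put $z_j=\langle f_j,\zeta\rangle$ and $H_j(z)=z^3-3z\,\mathbb Ez_j^2$. Since $\mathbb EH_j'(z_j)=0$, we have $\mathbb E[\psi H_j(z_j)]=0$. Hence
$$\kappa_4(z_j)=\mathbb E[z_jH_j(z_j)]=\mathbb E[\langle f_j,\delta\rangle H_j(z_j)].$$
By the Schwarz inequality, $\kappa_4(z_j)^2\le C\,\mathbb Ez_j^6\ \mathbb E\langle f_j,\delta\rangle^2$. Divide by $\mathbb Ez_j^6$, sum using Bessel's inequality, and let $Q\uparrow1$. The Gaussian noise does not change $\kappa_4$. ∎

## 5 The Ising chain

From here on $\sigma_i=\pm1$ and $\beta_c/2\le\beta\le\beta_c$. Until Section 5.4 we assume $2\le N\le\xi$.

### 5.1 Correlation inequalities

Let $u_4$ and $u_6$ be the joint cumulants of four and six spins. We use the following facts about zero-field Ising ferromagnets with pair interactions.

1. Correlations are nonnegative and increase with the couplings (Griffiths 1967). Moments are at most the corresponding Wick sums of two-point functions (Newman 1975).
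2. $u_4\le0$ and $u_6\ge0$ (Lebowitz 1974, Shlosman 1986). Moreover $|u_4|$ increases with every coupling (Camia et al. 2023, Theorem 1).
3. The tree bound holds: $|u_4(i_1,i_2,i_3,i_4)|\le2\sum_j\prod_{l=1}^4\mathbb E\,\sigma_{i_l}\sigma_j$ (Aizenman 1982).
4. The total spin of a finite system has generating function $\prod_j(1+z^2/\theta_j^2)$ with $\theta_j$ real (Lee and Yang 1952). Hence $\kappa_4=-12\sum\theta_j^{-4}$ and $\kappa_6=240\sum\theta_j^{-6}\le C|\kappa_4|^{3/2}$.
5. The Simon–Lieb inequality holds: for finite $\Lambda\ni0$ and $j\notin\Lambda$,
$$G(j)\le\sum_{i\in\Lambda,\,k\notin\Lambda}G_\Lambda(0,i)\,J_{|i-k|}\,G(j-k),$$
where $G_\Lambda$ has free boundary conditions (see Duminil-Copin and Tassion 2016).

For our couplings $G(r)$ is nonincreasing in $|r|$ (Hegerfeldt 1977), so (7) gives $G(r)\le C(1+|r|)^{-2\Delta}$. Summing against the weights of $Z_+$, we get
$$g_u(j):=\mathbb E\,Z_+(u)\sigma_j\le\frac{Ct^\Delta}{(1+t|j|)^{2\Delta}},\qquad0\le\Sigma_+(u,u')\le Ce^{-\Delta|u-u'|}.\tag{17}$$

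Let $V_2(L)$ and $-V_4(L)$ be the second and fourth cumulants of the total spin of a free chain of $L$ sites.

**Lemma 3.** *If $L\le\xi$, then $V_2(L)\ge cL^{1+\alpha}$.*

*Proof.* By monotonicity we may assume $\beta<\beta_c$. Since $V_2(L)\ge L$, we may also assume that $L$ is large. Let $\ell=\lfloor c'L\rfloor$, with $c'\le1/4$ so small that $\sum_{|j|\le\ell}G(j)\le\chi/2$.

For $0\le r\le\ell$, sum fact 5 over $j\notin\Lambda=[-r,r]$ and divide by $\chi$. This gives
$$\tfrac12\le C\sum_{|i|\le r}G_{[-\ell,\ell]}(0,i)\,(r+1-|i|)^{-\alpha}.$$
Summing over $r$ yields $\sum_iG_{[-\ell,\ell]}(0,i)\ge c\ell^\alpha$. At least half of the $L$ sites are centers of an interval of radius $\ell$ inside the chain, and the lemma follows. ∎

With (7), this shows that at $\beta_c$ the sum of $L$ consecutive spins has variance of order $L^{2-2\Delta}$. This is the sense in which $\Delta$ is the scaling dimension.

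We have $x^{i-1}\ge1/2$ for $i\le\lceil1/(4t)\rceil$. So Lemma 3 also gives
$$\Sigma_+(u,u')\ge c\qquad\text{for }u,u'\in[0,T],\ |u-u'|\le1.\tag{18}$$

### 5.2 The Gaussian side

**Lemma 4.** *If $\alpha<1/2$, then $D\le C$. If $\alpha=1/2$, then $D=o(T)$ as $T\to\infty$, uniformly in $\beta$.*

*Proof.* We switch on the interaction across the cut and follow a quantity that would be conserved at zero for Gaussian spins.

Work on $[1-M,M]$ with free boundary conditions and truncated modes. For $0\le\lambda\le1$, multiply the Boltzmann weight by $e^{-(1-\lambda)\langle X,Y\rangle}$. By (3), the result is a ferromagnet with couplings at most $J$. Let $\Sigma_\pm^\lambda$ be its covariance operators on $\mathcal H$. Differentiation gives
$$\partial_\lambda\Sigma_\pm^\lambda=\pm(\Sigma_\pm^\lambda)^2+E_\pm,\qquad E_\pm(u,u')=\int_0^T\kappa_4^\lambda\big(Z_\pm(u),Z_\pm(u'),X(w),Y(w)\big)\,dw .$$
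By facts 1 and 2, the kernels satisfy $|\Sigma_\pm^\lambda|\le\Sigma_+$ and $|E_\pm|\le\bar E$ pointwise. Here $\bar E(u,u')=\int_0^T\Upsilon(u,u',w)\,dw$, and
$$\Upsilon(u,u',w)=\big|\kappa_4\big(Z_+(u),Z_+(u'),Z_+(w),Z_+(w)\big)\big|$$
is computed in $\mu$.

Define $\Theta_\lambda=\frac12(\Sigma_+^\lambda-\Sigma_-^\lambda)-\lambda\Sigma_-^\lambda\Sigma_+^\lambda$. Then
$$\partial_\lambda\Theta_\lambda=\Theta_\lambda\Sigma_+^\lambda-\Sigma_-^\lambda\Theta_\lambda+\tfrac12(E_+-E_-)-\lambda(E_-\Sigma_+^\lambda+\Sigma_-^\lambda E_+).\tag{19}$$

At $\lambda=0$, the kernel $\Theta_0(u,u')$ is the correlation of $X(u)$ and $Y(u')$. The interaction that remains across the cut is $\int X(w)Y(w)\,\omega_0(w)\,dw$, where $\omega_0=\omega-1_{[0,T]}$. Switching this on linearly from zero and using $u_4\le0$ gives
$$0\le\Theta_0(u,u')\le\bar\Theta(u,u'):=\int_0^\infty\Sigma_+(u,w)\Sigma_+(w,u')\,\omega_0(w)\,dw .$$
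Gronwall's iteration applied to (19) yields the pointwise bound
$$|\Theta_1|\le e^{\Sigma_+}\big(\bar\Theta+\bar E+\bar E\Sigma_++\Sigma_+\bar E\big)e^{\Sigma_+}.$$

For a nonnegative kernel $F$, put $\mathcal N(F)=\int_0^TF(u,u)\,du+\int_0^T\!\int_0^TF(u,u')\,du\,du'$. By (17), $\mathcal N(\bar\Theta)\le C$, and $(1+2\Sigma_+)e^{2\Sigma_+}$ is the identity plus an operator with kernel bounded by $C$. Integrating the last display along the diagonal and letting $M\to\infty$, we obtain
$$\mathbb E\langle X,Y\rangle-{\rm tr}\,\Sigma_-\Sigma_+\le C+C\,\mathcal N(\bar E).\tag{20}$$

The left side controls the deficit. Let $q(w)=\langle\Pi e_w,\Sigma_+\Pi e_w\rangle$ with $e_w=e_-(\cdot-w)$. By (4), ${\rm tr}\,\Sigma_-\Sigma_+=\int aq\,dw$. By (8) and Lemma 1(iii), $\int q\,dw=bA+O(1)$. So by (9) and (10), the left side of (20) equals
$$\int_0^T(1-a)\,q\,dw+O(1).$$
Since $e_->0$, the bounds (17) and (18) give $c\le q\le C$ on $[0,T]$. Also $1-a\ge-Ce^{-w}$ there. With (5) we conclude that
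$$D\le C+C\,\mathcal N(\bar E).\tag{21}$$

By the tree bound, $\Upsilon\le2\sum_jg_u(j)g_{u'}(j)g_w(j)^2$. By (17), $\int_0^\infty g_u(j)^l\,du\le C(1+|j|)^{-l\Delta}$ for $l=1,2$. Hence
$$\mathcal N(\bar E)\le C\sum_j(1+|j|)^{-4\Delta}.$$
This is finite when $\alpha<1/2$, which proves the first assertion.

Now let $\alpha=1/2$, so that $\Delta=1/4$. By fact 2 it suffices to estimate $\Upsilon$ at $\beta_c$. With $t'=e^{-u'}$ and $t''=e^{-w}$, the tree bound gives
$$\Upsilon(u,u',w)\le C\int_0^\infty\frac{(tt')^{1/4}(t'')^{1/2}\,dy}{(1+ty)^{1/2}(1+t'y)^{1/2}(1+t''y)} .$$
The right side depends only on $(u'-u,\,w-u)$. It is integrable over that plane and along the line $u'=u$. By dominated convergence, $\mathcal N(\bar E)=o(T)$ will follow if $\Upsilon\to0$ as $u\to\infty$ with these two differences fixed.

Panis (2023, Corollary 1.11) proved the following for this chain at $\beta_c$. For continuous compactly supported $f$, divide $\sum_if(i/L)\sigma_i$ by the standard deviation of $\sum_{|i|\le L}\sigma_i$. Then every subsequential limit as $L\to\infty$ is Gaussian.

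By fact 1 the sixth moments of these variables are bounded, so their fourth cumulants tend to zero. Take $f\ge1_{[-1,1]}$, and use $u_4\le0$ and (7). This shows that
$$\mathcal U(L):=\sum_{|i_1|,\dots,|i_4|\le L}|u_4(i_1,\dots,i_4)|=o(L^3).$$
The weights of $Z_+$ decay exponentially. So for fixed differences there are $c',C'>0$ with
$$\Upsilon\le C'\sum_{m\ge1}e^{-c'm}\,t^3\,\mathcal U(m/t).$$
This tends to zero as $t\to0$, and (21) finishes the proof. ∎

Theorem 1 and Lemma 4 prove parts (a) and (b) of Theorem 2 for $N\le\xi$.

### 5.3 Beyond the Gaussian side

For $\alpha>1/2$ we show that a small fourth cumulant grows when longer couplings are added. Switching on couplings in order of length has been used for long-range percolation by Hutchcroft (2025).

**Lemma 5.** *If $\alpha>1/2$ and $L\le\xi$, then $\gamma(L):=V_4(L)/L^{2+2\alpha}\ge c$.*

*Proof.* Take a free chain of $mL\le\xi$ sites, where $m\ge4$, and divide it into $m$ blocks of length $L$. Let $J'$ be the matrix of couplings of range at least $L$. Multiply these couplings by $\lambda\in[0,1]$, and let $G_\lambda$ be the resulting two-point matrix. Define a test vector by
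$$\partial_\lambda f_\lambda=-J'G_\lambda f_\lambda,\qquad f_1=\mathbf 1 .$$
The matrix $J'G_\lambda$ is entrywise nonnegative, with row sums at most $CL^{-\alpha}(mL)^\alpha$. Hence $1\le f_\lambda\le C_m$, where $C_m$ depends on $m$ and $\alpha$.

Because $u_4\le0$, we have $\partial_\lambda G_\lambda\le G_\lambda J'G_\lambda$ entrywise. So $G_\lambda f_\lambda$ decreases in $\lambda$, and
$$f_0\ge\int_0^1J'G_\lambda f_\lambda\,d\lambda\ge J'G_1\mathbf 1 .$$
Between blocks whose indices differ by two, $J'\ge cL^{-1-\alpha}$. Let $y_k$ be the minimum of $f_0$ on block $k$. By Lemma 3,
$$\sum_ky_k\ge cL^{-1-\alpha}V_2(mL)\ge cm^{1+\alpha}.$$
Hölder's inequality then gives $\sum_ky_k^4\ge cm^{1+4\alpha}$.

Write $F_\lambda=\sum_if_\lambda(i)\sigma_i$. By fact 2, decoupling the blocks can only decrease $|u_4|$. Thus
$$|\kappa_4^{0}(F_0)|\ge c\,m^{1+4\alpha}V_4(L).\tag{22}$$

At fixed $f$, the $\lambda$-derivative of $\kappa_4^\lambda(F)$ consists of a sixth-cumulant term and the term $4\kappa_4^\lambda\big(F,F,F,\sum_i(J'G_\lambda f)_i\sigma_i\big)$. The equation for $f_\lambda$ cancels the latter, leaving
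$$\frac d{d\lambda}\kappa_4^\lambda(F_\lambda)=\frac12\sum_{i,j}J'_{ij}\,\kappa_6^\lambda(F_\lambda,F_\lambda,F_\lambda,F_\lambda,\sigma_i,\sigma_j)\le C_mL^{-1-\alpha}V_4(mL)^{3/2}.$$
The inequality uses $u_6\ge0$, then fact 4, and then the monotonicity of $|u_4|$. Integrating over $\lambda$ and using (22), we find
$$\gamma(mL)+C_m\gamma(mL)^{3/2}\ge c\,m^{2\alpha-1}\gamma(L),$$
with $c$ independent of $m$.

Fix $m$ so that $cm^{2\alpha-1}\ge2$. Then $\gamma(mL)\ge\min(\gamma(L),C_m^{-2})$. Since $\gamma(1)=2$, the lemma holds when $L$ is a power of $m$. It holds for other $L$ because $V_4$ is increasing. ∎

Apply Lemma 2 with $f_j=1_{[j-1,j]}$ for integers $1\le j\le T$. Each $W_j$ is a nonnegative combination of spins. With $L=\lceil e^{j-1}/4\rceil$, its coefficients on sites $1,\dots,L$ are at least $cL^{-(1+\alpha)/2}$. So $|\kappa_4(W_j)|\ge c$ by Lemma 5 and fact 2, while $\mathbb EW_j^6\le C$ by fact 1. Therefore $D\ge cT-C$, and Theorem 1 gives the upper bound in (c).

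For the lower bound, let $\mathbb E_\otimes$ denote expectation when past and future are drawn independently from their marginals. The variational formula for relative entropy gives, for $\lambda>0$,
$$I_{\rm pred}(N)\ge\lambda\,\mathbb E\langle X_N,Y\rangle-\ln\mathbb E_\otimes e^{\lambda\langle X_N,Y\rangle}.$$
By (6) and (10), $\mathbb E\langle X_N,Y\rangle=bA+O(1)$. By (18) and Lemma 1(iii) with $\mathsf M=1$, we have $A\ge cT-C$.

Expand the exponential. By fact 1, the moments of $X_N$ and of $Y$ lie between zero and the corresponding moments of a Gaussian field with covariance $\Sigma_+$. So for small $\lambda$, by (17),
$$\ln\mathbb E_\otimes e^{\lambda\langle X_N,Y\rangle}\le-\tfrac12\ln\det(1-\lambda^2\Sigma_+^2)\le C\lambda^2T .$$
A small fixed $\lambda$ gives $I_{\rm pred}(N)\ge cT-C$. This proves (c) for $N\le\xi$.

### 5.4 Beyond the length $\xi$

It remains to show that blocks longer than $\xi$ add only a bounded amount. For $N'>N\ge1$,
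$$0\le I_{\rm pred}(N')-I_{\rm pred}(N)=I\big((\sigma_i)_{i\le0}\,;\,\sigma_{N+1},\dots,\sigma_{N'}\mid\sigma_1,\dots,\sigma_N\big).$$
Work in a large free chain and condition on $\sigma_1,\dots,\sigma_N$. The spins to the left and right then interact through $\mathcal W=[Y,x^NX']$, where $X'$ is $X$ translated by $N$.

Their mutual information is at most the symmetrized relative entropy between their joint law and the product of its marginals. This equals the difference between the expectations of $\mathcal W$ under the two laws. Average over the conditioning, and use the Schwarz inequality together with
$$\|X(u)\|_2^2\le\frac{\chi v^2}{1-x^2}=c_0^2\,\chi\,t^\alpha .$$
The resulting bound holds for any finite windows on the two sides, so it passes to infinite volume:
$$I_{\rm pred}(N')-I_{\rm pred}(N)\le C\chi\int_0^\infty e^{-2Nt}\,t^\alpha\omega\,du\le C\chi N^{-\alpha}.$$
At $N=\lfloor\xi\rfloor$ this is $O(1)$. The case $R<2$ is covered by this bound and by $I_{\rm pred}(2)\le C$. Theorem 2 is proved. ∎

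## 6 Discussion

For $\alpha\le1/2$, the connection that BNT expected takes the form
$$I_{\rm pred}(N)\sim\tfrac18(1-2\Delta)^2\ln N .$$
In their language of effective parameters, the critical chain has $K^*=(1-2\Delta)^2/4$. Although its critical exponents take their mean-field values, it supplies much less predictive information than a single unknown mean field would.

For $\alpha<1/2$, the susceptibility is of order $(\beta_c-\beta)^{-1}$ (Aizenman and Fernández 1988). The information between the whole past and the whole future therefore diverges as $\beta\uparrow\beta_c$ according to
$$I_{\rm pred}(\infty)=\frac\alpha8\,\ln\frac1{\beta_c-\beta}+O(1).$$

For $\alpha>1/2$, the critical Ising chain and the Gaussian process of Section 1 have the same $\Delta$, yet their predictive informations differ by order $\ln N$. So no formula in terms of $\Delta$ alone can cover both. By Theorem 1 and Lemma 2, a fourth cumulant that persists over a positive fraction of scales, with bounded sixth moments, lowers the logarithmic growth rate. In this family the Gaussian value is the maximum of the complexity measure of BNT.

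We have not shown that $I_{\rm pred}(N)/\ln N$ converges for $\alpha>1/2$, and we have no formula for the limit. The size of the error at $\alpha=1/2$, the ordered phase, and the borderline chain $\alpha=1$ also remain to be treated.
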